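\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}[theorem]

\title{\LARGE \bf
A Short Proof of the Banded Formulation of Quadratic Convolutional Neural Networks with Applications to Least Squares Training
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yetman Van Egmond and Rodrigues that the unregularized training of a 2-layer quadratic convolutional neural network can be posed in terms of one banded matrix.
Once the trace constraint is substituted into the output, the convolutional model and the banded model are seen to be spanned by the same list of functions.
This single observation replaces the block matrix computation of the original proof. It also shows that every banded solution comes from a convolutional one, a direction that the original proof leaves implicit.
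The argument holds for any loss function and any activation coefficients, and it relies on no earlier result.
As a by-product, every banded solution is realized by an explicit network with $2f+2$ filters of length $f$, whatever the length of the input.
\end{abstract}

\section{INTRODUCTION}
A neural network is easier to trust in an engineering system when its training reaches a global optimum and its output has a formula that can be analyzed. Two-layer quadratic neural networks (QNNs) have both properties. These guarantees are obtained by replacing the network with other models, so it is useful for each replacement to have a proof that can be checked quickly.

In 2021, Bartan and Pilanci \cite{bartan} used duality, the S-procedure, and a matrix decomposition algorithm to recast the training of QNNs and of convolutional QNNs (CQNNs) as semidefinite programs. Rodrigues and Givigi \cite{givigi} then characterized the outputs of a QNN by a trace condition, and Rodrigues \cite{rodrigues} reduced unregularized QNN training to least squares. Yetman Van Egmond and Rodrigues \cite{source} carried this reduction over to CQNNs. Their main result, \cite[Theorem~1]{source}, replaces a sum of quadratic forms over the input patches by one banded quadratic form. Its proof pads each patch matrix with zeros, factors the input out of the sum, inspects the resulting zero pattern, and verifies the trace constraint. This turns patch matrices into a banded matrix. The reverse passage, which is needed for the banded problem to be more than a relaxation, is not written out there.

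This paper proves the theorem in both directions by eliminating the trace constraint at the start. Each model then becomes the span of a list of functions, and it only remains to notice that the lists agree. Separately from this proof, the two results that connect the theorem to the actual network in \cite{source} are replaced by direct arguments. The whole path from the network to least squares is therefore self-contained.

Several of the ingredients have a history. The linearity of a QNN in a set of lifted features is due to \cite{bartan}, and the functions listed below are the columns of the regressor matrix in \cite[Section~IV]{source}, which follows \cite{rodrigues}. In \cite{source} they are introduced after the theorem as a means of computation, whereas here they provide its proof. The study of polynomial networks through their sets of functions appears in \cite{kileel}. Splitting a sparse matrix over overlapping principal blocks is also standard, and a deeper version for positive semidefinite matrices is given in \cite{agler}.

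Section~\ref{sec:prelim} defines the models. Section~\ref{sec:main} proves the theorem and connects it to the network. Section~\ref{sec:ls} reads off the least squares solution. Section~\ref{sec:results} gives an example and compares the two proofs.

\section{PRELIMINARIES}
\label{sec:prelim}
\subsection{Quadratic Neural Networks}
Fix real numbers $a,b,c$ and the activation function $\sigma(t)=at^2+bt+c$. For $d\geq1$, let $\mathcal{T}_d$ be the linear space of real symmetric $(d+1)\times(d+1)$ matrices
\begin{equation}
    \label{eqn:trace}
    Z=\begin{bmatrix} Z^1 & Z^2 \\ (Z^2)^T & Z^4 \end{bmatrix},
    \qquad Z^4=\textbf{Trace}(Z^1),
\end{equation}
where $Z^1$ is $d\times d$. As in \cite{source}, the QNN with matrix $Z\in\mathcal{T}_d$ maps $z\in\mathbb{R}^d$ to
\begin{equation}
    \label{eqn:Q}
    Q_Z(z)=\begin{bmatrix} z \\ 1 \end{bmatrix}^T
    \begin{bmatrix} aZ^1 & \frac{b}{2}Z^2 \\ \frac{b}{2}(Z^2)^T & cZ^4 \end{bmatrix}
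    \begin{bmatrix} z \\ 1 \end{bmatrix}.
\end{equation}

Training a model means choosing its weights to minimize a loss $l(\hat{y},y)$, where $\hat{y}\in\mathbb{R}^N$ holds the outputs of the model on $N$ input samples and $y$ holds the labels. No regularization is used and nothing is assumed about $l$. If two models produce the same set of input-output functions, then their training problems are \emph{equivalent}: for every data set and every loss, they have the same optimal value and the same optimal functions.

\subsection{Quadratic Convolutional Neural Networks}
Let $x\in\mathbb{R}^n$, $1\leq f\leq n$, and $K=n-f+1$. A filter of length $f$ and stride 1 acts on the patches
\begin{equation*}
    \chi_k=\begin{bmatrix} x_k & \cdots & x_{k+f-1}\end{bmatrix}^T,\qquad k=1,\dots,K.
\end{equation*}
Three convolutional models appear in \cite{source}. The \emph{network model} with $\bar{m}$ filters $w_j\in\mathbb{R}^f$ and output weights $\alpha_{jk}\in\mathbb{R}$ is
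\begin{equation}
    \label{eqn:network}
    \hat{y}(x)=\sum_{j=1}^{\bar{m}}\sum_{k=1}^K\alpha_{jk}\sigma(w_j^T\chi_k),\qquad \|w_j\|_2=1.
\end{equation}
The \emph{patch model}, which is the subject of \cite[Theorem~1]{source}, is
\begin{equation}
    \label{eqn:patch}
    \hat{y}(x)=\sum_{k=1}^K Q_{Z_k}(\chi_k),\qquad Z_1,\dots,Z_K\in\mathcal{T}_f.
\end{equation}
The \emph{semidefinite model} of \cite{bartan} is (\ref{eqn:patch}) with each $Z_k$ written as a difference of two positive semidefinite members of $\mathcal{T}_f$.

\section{CQNN FORMULATED AS A BANDED QNN}
\label{sec:main}
The first result recovers \cite[Lemma~4]{source} without its hypotheses $a>0$, $c>0$, and $b^2\geq4ac$. It adapts the textbook shift by a multiple of the identity, recalled in \cite{givigi}, so that the trace constraint is preserved. The main theorem does not depend on it.

\begin{lemma}
    \label{lem:shift}
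    The semidefinite model and the patch model allow the same matrices $Z_k$.
\end{lemma}
\begin{proof}
    The matrix $D=\text{diag}(1,\dots,1,f)$ lies in $\mathcal{T}_f$ and satisfies $D\succeq I$. For $Z\in\mathcal{T}_f$ and $t=\|Z\|_2$, both $Z+tD$ and $tD$ are therefore positive semidefinite members of $\mathcal{T}_f$, and their difference is $Z$. Conversely, $\mathcal{T}_f$ is closed under differences.
\end{proof}

\begin{theorem}
    \label{theo:main}
    Training the patch model (\ref{eqn:patch}) is equivalent to training the \emph{banded model}
    \begin{equation}
        \label{eqn:band}
        \begin{split}
        &\hat{y}(x)=Q_{\bar{Z}}(x),\qquad \bar{Z}\in\mathcal{T}_n,\\
        &\bar{Z}^1_{r,s}=0\quad\text{if}\quad|r-s|\geq f.
        \end{split}
    \end{equation}
    More precisely, the set of functions produced by either model is the span $V$ of
    \begin{equation}
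        \label{eqn:list}
        \begin{aligned}
        &ax_r^2+c,\quad bx_r && (1\leq r\leq n),\\
        &ax_rx_s && (1\leq r<s\leq n,\ \ s-r<f).
        \end{aligned}
    \end{equation}
\end{theorem}
\begin{proof}
    Substituting $Z^4=\sum_r Z^1_{r,r}$ into (\ref{eqn:Q}) gives
    \begin{equation}
        \label{eqn:expand}
        \begin{split}
        Q_Z(z)={}&\sum_r Z^1_{r,r}\,(az_r^2+c)+\sum_r Z^2_r\,(bz_r)\\
        &+\sum_{r<s}2Z^1_{r,s}\,(az_rz_s),
        \end{split}
    \end{equation}
    with no constraint left on the coefficients. Thus $Q_Z(z)$ is an arbitrary linear combination of the functions in parentheses, which will be called the \emph{regressors} of $z$.

    The banded model therefore produces the span of the regressors of $x$ listed in (\ref{eqn:list}), and the patch model produces the span of the regressors of $\chi_1,\dots,\chi_K$. These are the same regressors: indices $r\leq s$ in a common patch satisfy $s-r<f$, and indices $r\leq s$ with $s-r<f$ both lie in patch $\min(r,K)$.
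\end{proof}

\begin{remark}[Converting the weights]
    To pass from (\ref{eqn:patch}) to (\ref{eqn:band}), add the coefficients that a regressor receives from the different patches. To pass back, give the whole coefficient of each regressor to patch $\min(r,K)$, where $r$ is its smallest index, and give zero to the other patches. In both cases the corner entries are then determined by (\ref{eqn:trace}). Neither conversion changes the output, so each sends minimizers to minimizers.
\end{remark}

\begin{remark}[Other convolutions]
    The shape of the patches matters only in the last sentence of the proof. For any family of patches covering the input, the theorem holds with the constraint that $\bar{Z}^1_{r,s}=0$ whenever no patch contains both $r$ and $s$. This includes the higher dimensional convolutions discussed in \cite[Remark~2]{source}.
\end{remark}

In \cite{source}, the link to the network (\ref{eqn:network}) is supplied by the duality theorem of \cite{bartan}. The next result obtains it from two classical tools, polarization and the diagonalization of a symmetric matrix. The latter is also used in \cite{bartan} for the activation $t^2$.

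\begin{corollary}
    \label{cor:network}
    If $\bar{m}\geq2f+2$, then the network model (\ref{eqn:network}) also produces exactly $V$. The training problems of all four models are then equivalent.
\end{corollary}
\begin{proof}
    If $\|w\|_2=1$, then $Z=[w^T\;1]^T[w^T\;1]$ lies in $\mathcal{T}_f$ and $\sigma(w^T\chi_k)=Q_Z(\chi_k)$. Hence every network function lies in $V$.

    Conversely, start from a linear combination of (\ref{eqn:list}). Multiples of neuron outputs will be subtracted until nothing remains, using
    \begin{align}
        \sigma\left(\frac{x_r+x_s}{\sqrt2}\right)&=ax_rx_s+h(x_r)+h(x_s),\label{eqn:cross}\\
        \sigma(\pm x_r)&=(ax_r^2+c)\pm bx_r,\label{eqn:single}
    \end{align}
    where $h(t)=(at^2+c)/2+bt/\sqrt2$. Let $e_1,\dots,e_f$ be the standard basis of $\mathbb{R}^f$.

    First, apply the $f-1$ filters $(e_1+e_j)/\sqrt2$, $2\leq j\leq f$, to each patch $r\leq K$. By (\ref{eqn:cross}) with $s=r+j-1$, they remove all terms $ax_rx_s$ with $r\leq K$, and otherwise change only terms with a single index. Next, by (\ref{eqn:single}), the two filters $\pm e_1$ remove all terms with a single index $r\leq K$.

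    If $f=1$, nothing remains. Otherwise the remainder is a combination of the regressors of $z=[x_{K+1}\;\cdots\;x_n]^T$, so by (\ref{eqn:expand}) it equals $Q_Z(z)$ for some $Z\in\mathcal{T}_{f-1}$. Diagonalize $Z^1$, and then choose a scalar $\mu$ and a vector $u$, so that
    \begin{equation*}
        Z^1=\sum_{j=1}^{f-1}\lambda_ju_ju_j^T,\qquad Z^2-\sum_{j=1}^{f-1}\lambda_ju_j=2\mu u,
    \end{equation*}
    with $\|u_j\|_2=\|u\|_2=1$. Since $Z^4=\sum_j\lambda_j$,
    \begin{equation*}
        Q_Z(z)=\sum_{j=1}^{f-1}\lambda_j\sigma(u_j^Tz)+\mu\sigma(u^Tz)-\mu\sigma(-u^Tz).
    \end{equation*}
    As $\chi_K=[x_K\;z^T]^T$, placing a zero in front of $u_1,\dots,u_{f-1},u,-u$ gives $f+1$ unit filters that produce this remainder on patch $K$.

    The total is $(f-1)+2+(f+1)=2f+2$ filters. All unused output weights, including those of any further filters, are set to zero.
\end{proof}

\begin{remark}[Number of filters]
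    The number of filters required in \cite{bartan} depends on the ranks of the optimal matrices and is bounded there by $2(f+1)K^2$. Corollary~\ref{cor:network} removes the factor $K^2$ from this bound for unregularized training. The result of \cite{bartan} also covers regularized training, and its count can be smaller for particular data. Neither of these features is part of \cite[Theorem~1]{source}, and neither is claimed here.
\end{remark}

\section{BANDED QNN FORMULATED AS LEAST SQUARES}
\label{sec:ls}
The least squares formulation of \cite{source} is already contained in Theorem~\ref{theo:main}. The list (\ref{eqn:list}) has
\begin{equation*}
    p=2n+\sum_{j=1}^{f-1}(n-j)=n(f+1)-\frac{f(f-1)}{2}
\end{equation*}
entries. Let row $i$ of $H\in\mathbb{R}^{N\times p}$ hold their values on sample $i$, and let $\theta\in\mathbb{R}^p$ hold the matching coefficients $\bar{Z}^1_{r,r}$, $\bar{Z}^2_r$, and $2\bar{Z}^1_{r,s}$. Then $\hat{y}=H\theta$ with $\theta$ unconstrained, so the loss $\|\hat{y}-y\|_2^2$ is minimized by
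\begin{equation}
    \theta=H^{\dag}y,
\end{equation}
where $H^{\dag}$ is the Moore-Penrose pseudoinverse. When $H$ has full column rank, this is the formula $(H^TH)^{-1}H^Ty$ of \cite{source}. The proof of Corollary~\ref{cor:network} converts $\theta$ into a network with $2f+2$ filters, and no network with any number of filters has a smaller training loss.

\section{RESULTS}
\label{sec:results}
\subsection{A Worked Example}
Take $n=3$ and $f=2$. The regressors of the two patches are
\begin{align*}
    \chi_1:&\quad ax_1^2+c,\ \ ax_2^2+c,\ \ bx_1,\ \ bx_2,\ \ ax_1x_2,\\
    \chi_2:&\quad ax_2^2+c,\ \ ax_3^2+c,\ \ bx_2,\ \ bx_3,\ \ ax_2x_3.
\end{align*}
Two of them are repeated, which leaves $p=8$. The only regressor of $x$ that is missing is $ax_1x_3$, and its absence is the band constraint $\bar{Z}^1_{1,3}=0$.

To realize the banded function $g(x)=ax_1x_2+ax_2x_3$ as a network, equation (\ref{eqn:cross}) gives
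\begin{align*}
    g(x)={}&\sigma\left(\frac{x_1+x_2}{\sqrt2}\right)+\sigma\left(\frac{x_2+x_3}{\sqrt2}\right)\\
    &-h(x_1)-2h(x_2)-h(x_3),
\end{align*}
and equation (\ref{eqn:single}) gives
\begin{equation*}
    h(t)=\frac{1+\sqrt2}{4}\,\sigma(t)+\frac{1-\sqrt2}{4}\,\sigma(-t).
\end{equation*}
The five filters $(e_1+e_2)/\sqrt2$, $\pm e_1$, and $\pm e_2$ therefore suffice for every $a,b,c$.

\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} lists what each step requires. The first three rows make up the main theorem, for which the present proof uses one expansion and one comparison of indices. It builds no padded matrices and has no constraint to verify afterwards. Since it compares two spanning lists, it also needs no second argument for the reverse direction. The last two rows are needed only to interpret the theorem as a statement about the semidefinite program and the network.

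\begin{table}[t]
    \centering
    \caption{Arguments used for each step}
    \label{tab:compare}
    \begin{tabular}{| p{0.22\columnwidth} | p{0.32\columnwidth} | p{0.28\columnwidth} |}
    \hline
    Step & In \cite{source} & In this paper \\
    \hline
    Patch to banded & Zero padding, factoring, inspection of the sum & The spanning lists agree \\
    \hline
    Trace constraint & Separate computation & Substituted at the start \\
    \hline
    Banded to patch & Left implicit & No further step \\
    \hline\hline
    Link to the semidefinite model & Generalized Schur complement, two cases, conditions on $a,b,c$ & One diagonal shift, no conditions \\
    \hline
    Link to the network & Duality, S-procedure, and neural decomposition, cited from \cite{bartan} & Explicit filters and one diagonalization \\
    \hline
    \end{tabular}
\end{table}

\section{CONCLUSIONS}
The patch model of a CQNN and the banded QNN are equivalent because they are spanned by the same regressors. This proves the main theorem of \cite{source} in both directions, for every filter length, loss function, and quadratic activation. The same list of regressors gives the least squares solution directly and leads to a globally optimal network with $2f+2$ filters, without any use of semidefinite programming.

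\end{document}
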